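# Running Any Private Algorithm on Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranks let a differentially private algorithm operate without data bounds, but one user can change every rank, so rank-based methods are usually designed and analyzed one at a time. We ask whether ranks can be perturbed once so that any private algorithm may then run on them. We give a near-linear-time, comparison-based mechanism that does so by satisfying joint differential privacy. For $n$ users and $d$ columns, its error per rank is $\min\{n,\ d^{3/4}/\varepsilon^{3/2}+\sqrt d\log(n)/\varepsilon\}$, up to powers of $\log(1/\delta)$. We prove a matching lower bound for all jointly private mechanisms on real data. For $n\ge d^3$, the $d^{3/4}$ term is necessary for any preprocessing that keeps every private algorithm private. Under pure joint privacy, sublinear error has a sharp threshold at $\varepsilon=d\ln 2$.

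## 1 Introduction

Many differentially private algorithms need bounds on their input, which users of these algorithms often cannot supply. Dick, Gillenwater, and Joseph [6] avoid this requirement in feature selection by using Kendall rank correlation. It depends only on comparisons, and their scaled version has add-remove sensitivity $3/2$. They set aside Spearman correlation because its sensitivity is awkward in this model, and they pass over private Lasso and PCA methods because those need bounds. They leave open how to capture relationships beyond monotonicity while keeping low sensitivity.

All of these obstacles would disappear if we could replace each column by its ranks and then call an arbitrary private algorithm for bounded data. With exact ranks this fails. A new user at the bottom of a column raises every other rank by one, and a private algorithm can detect a change in every record. This paper asks: **how much must ranks be perturbed before every private algorithm can safely use them?**

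The natural sufficient condition is joint differential privacy (JDP), which requires the noisy ranks of all other users to hide a given user's presence. Independent Gaussian noise achieves it with error about $\sqrt{nd}/\varepsilon$. Experience with counting queries suggests that the right answer is about $\sqrt d/\varepsilon$. It turns out to be the $3/2$ power of that quantity.

### 1.1 Our Contributions

Write $\varphi_n(m)=\min\{n,\ m^{3/2}+m\ln n\}$.

1. We introduce $\mathsf{NoisyRanks}$ (Section 3). It is $(\varepsilon,\delta)$-JDP, uses only comparisons, and runs in time $\tilde O(nd)$. It shows that root mean squared error $O(\varphi_n(m))$ is achievable for $m=(\sqrt{d\ln(1/\delta)}+\ln(1/\delta))/\varepsilon$ (Theorems 3.4 and 3.5). Any $(\varepsilon',\delta')$-DP algorithm run on its output is $(\varepsilon+\varepsilon',\delta+\delta')$-DP.

2. We prove that every $(\varepsilon,\delta)$-JDP mechanism with $\delta\le\varepsilon^2/d$ has error $\Omega(\varphi_n(\sqrt d/\varepsilon))$, even if it uses the numerical values (Theorem 4.6). The two bounds differ only in their dependence on $\delta$.

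3. We show that the exponent $3/4$ is not an artifact of asking for JDP. If a preprocessing step merely keeps every $1$-DP algorithm $(O(1),1/d)$-DP, then its error is $\Omega(d^{3/4})$ for $n\ge d^3$ (Theorem 4.7).

4. We show that pure JDP permits error $o(n)$ when $\varepsilon>d\ln2$ and forces error $\Omega(n)$ when $\varepsilon<d\ln 2$ (Theorem A.1).

Ranks therefore give a general way to remove data bounds, and we determine its cost.

### 1.2 Related Work

Private rank-based methods have been analyzed individually for causal inference [19], feature selection [6], Gaussian copulas [23], and PCA [24, Appendix E]. Hu, Sanyal, and Schölkopf [15] give a general analysis of non-private preprocessing, but they require the downstream algorithm to be smooth in its input. We assume only that it is private.

The closest algorithmic work concerns private quantiles. Cohen et al. [5] randomize the sizes of slices of sorted data. Imola et al. [16] hide the shift in ranks by perturbing slice positions with continual counting noise [4, 10], and we borrow this idea from them. Their coupling changes up to two slices of a column, which a private subroutine on each slice then absorbs. Across $d$ columns such changes accumulate. We instead hide a user from all other users' ranks at once. Our noise is a sum of exponentially decaying components, similar in spirit to [8].

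JDP is due to Kearns et al. [18]. The standard way to achieve it is to publish a private summary from which users compute their own outputs [14]. For distinct values in a known finite domain $X$, noisy CDFs give rank error $\tilde O(\sqrt d\,\mathrm{polylog}|X|/\varepsilon)$. Over infinite domains, accurate private CDFs do not exist [1, 2]. We know of no earlier bounds for jointly private ranks on such domains beyond independent noise.

Our lower bound combines columns by a fingerprinting argument [3, 11]. Its $m\ln n$ term is the analogue of the mean squared error bound for continual counting [13]. Its $m^{3/2}$ term comes from a concentration inequality for sequences whose law barely changes when an entry is deleted. Infinite sequences with exactly this invariance are exchangeable [21]. Kallenberg [17] treats their connection to martingales, and [7] studies approximate versions. We handle mechanisms that use numerical values with a construction of Gravin, Sun, and Tang [12].

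## 2 Preliminaries

A database $D$ is a finite set of users, each with an identifier and a point in $\mathbb R^d$. Neighbors have the form $D$ and $D\cup\{z\}$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions. An algorithm is $(\varepsilon,\delta)$-DP [9] if its outputs on neighbors satisfy $\approx_{\varepsilon,\delta}$.

Let $r_{ij}\in[n]$ be the rank of user $i$ in column $j$. We break ties with independent continuous random keys, and condition on the keys in privacy proofs. A *rank release* $\mathcal M$ replaces each user's point by a *label* $\ell_i\in\mathbb R^d$ and keeps the identifiers. For $q\in\{1,2\}$, its error at size $n$ is
$$\mathrm{err}_q(\mathcal M,n)=\sup_{|D|=n}\Big(\frac1{nd}\sum_{i,j}\mathbb E|\ell_{ij}-r_{ij}|^q\Big)^{1/q}.$$

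**Definition 2.1** ([18], add-remove form). $\mathcal M$ is $(\varepsilon,\delta)$-*JDP* if $\mathcal M(D\cup\{z\})_{-z}\approx_{\varepsilon,\delta}\mathcal M(D)$ for all $D$ and $z\notin D$. The subscript removes $z$'s record.

The following standard argument makes JDP suitable for preprocessing.

**Lemma 2.2.** If $\mathcal M$ is $(\varepsilon,\delta)$-JDP and $\mathcal A$ is $(\varepsilon',\delta')$-DP, then $\mathcal A\circ\mathcal M$ is $(\varepsilon+\varepsilon',\delta+\delta')$-DP.

*Proof.* Let $f(y)=\mathbb P[\mathcal A(y)\in E]$ and $y\sim\mathcal M(D\cup\{z\})$. Then $f(y)\le\min\{1,e^{\varepsilon'}f(y_{-z})\}+\delta'$ and $(f(y_{-z})-\delta')_+\le e^{\varepsilon'}f(y)$. Take expectations and apply JDP to $\min\{1,e^{\varepsilon'}f\}$ and $(f-\delta')_+$, respectively. ∎

**Lemma 2.3** ([20]). If the Rényi divergences of order $\alpha>1$ between $P$ and $Q$ are at most $\rho$ in both directions, then $P\approx_{\rho+\ln(1/\delta)/(\alpha-1),\,\delta}Q$.

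The lower bounds use the Hellinger metric $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It cannot increase when the same randomized map is applied to both arguments. If $P$ and $Q$ share a marginal, then $H^2$ is the average of $H^2$ between the conditional laws. For events $E$ and functions $T$,
$$\sqrt{P(E)}\le\sqrt{Q(E)}+H(P,Q),\qquad |\mathbb E_PT-\mathbb E_QT|\le H(P,Q)\big(\|T\|_{L^2(P)}+\|T\|_{L^2(Q)}\big).\tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change between uses. "Large" means at least an absolute constant.

## 3 Rank Release Algorithm

Section 3.1 constructs the noise, Section 3.2 gives the algorithm and its privacy guarantee, and Section 3.3 bounds its error.

### 3.1 Noise That Hides an Insertion

Inserting a user has two effects. It shifts the later ranks by one, which correlated noise can hide. It also moves the users on its two sides one step further apart, which changes the correlations of that noise. We hide the second effect with independent noise.

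Fix integers $m,N\ge2$ and let $K=\lceil\log_2N\rceil$. For $k=0,\dots,K$, set
$$L_k=2^km,\qquad q_k=1-1/L_k,\qquad \sigma_k^2=m^2\min\{(k+1)^2,\ K+1\}.$$

**Definition 3.1.** The noise process is $Z_t=m^{3/2}W_t+\sum_{k=0}^K\sigma_kG_{k,t}$. The $W_t$ are independent standard Gaussians. The $G_k$ are centered Gaussian processes, independent of $W$ and of each other, with $\mathbb E[G_{k,t}G_{k,t'}]=q_k^{|t-t'|}$.

Let $\Sigma$ be the covariance of $(Z_1,\dots,Z_n)$ and write $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. We begin with the shift.

**Lemma 3.2.** Every interval $I\subseteq[n]$ has $\|\mathbb 1_I\|_\Sigma\le \frac5m\lceil |I|/L_K\rceil$.

*Proof.* By the triangle inequality, we may assume $|I|\le L_K$. The spectral density of $Z$ is
$$S(\theta)=m^3+\sum_k\sigma_k^2\,\frac{1-q_k^2}{(1-q_k)^2+4q_k\sin^2(\theta/2)}.$$
Thus $S\ge m^3$ everywhere, and $S(\theta)\ge\sigma_k^2L_k/2$ when $|\theta|\le1/L_k$.

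Let $v=\mathbb 1_I$. We have $\|v\|_\Sigma^2=\sup_a\langle a,v\rangle^2/a^\top\Sigma a$ and $a^\top\Sigma a=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat a|^2S$. Parseval and Cauchy–Schwarz give $\|v\|_\Sigma^2\le\frac1\pi\int_0^\pi|\hat v|^2/S$, where $|\hat v(\theta)|\le\min\{L_K,\pi/\theta\}$.

The range $[1/m,\pi]$ contributes at most $\pi/m^2$. Each range $[1/L_{k+1},1/L_k]$ contributes at most $2\pi/\sigma_k^2$, and $[0,1/L_K]$ contributes at most $2\pi/\sigma_K^2$. Since $\sum_k\sigma_k^{-2}\le(\pi^2/6+1)/m^2$, the total is less than $25/m^2$. ∎

The same estimate controls the change in correlations.

**Lemma 3.3.** Let $\tilde\Sigma$ be the covariance of $(Z_1,\dots,Z_{n+1})$ with entry $r$ deleted. Then $\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}\|_F\le2400/m$.

*Proof.* Only pairs $t<r\le t'$ are affected, and their lag grows by one. Therefore
$$\tilde\Sigma-\Sigma=-\sum_k\frac{\sigma_k^2}{L_k}\big(u_kv_k^\top+v_ku_k^\top\big),\qquad u_k(t)=q_k^{r-t}\mathbb 1_{t<r},\quad v_k(t)=q_k^{t-r}\mathbb 1_{t\ge r}.$$
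Let $T\ge1$ be geometric with mean $L_k$. Then $v_k=\mathbb E\,\mathbb 1_{[r,r+T-1]\cap[n]}$ and $u_k=q_k\mathbb E\,\mathbb 1_{[r-T,r-1]\cap[n]}$. By Lemma 3.2, both have $\Sigma$-norm at most $\frac5m\mathbb E\lceil T/L_K\rceil\le10/m$. The Frobenius norm is thus at most $\frac{200}m\sum_{k\ge0}(k+1)^22^{-k}=2400/m$. ∎

### 3.2 $\mathsf{NoisyRanks}$

> **Algorithm 1:** $\mathsf{NoisyRanks}(D,N,\varepsilon,\delta)$
> 1. Set $m=\lceil C_0(\sqrt{d\ln(1/\delta)}+\ln(1/\delta))/\varepsilon\rceil$, for a sufficiently large constant $C_0$.
> 2. **for** $j=1,\dots,d$ **do**
>    - Sort column $j$ and draw a fresh copy $Z_1,\dots,Z_n$ of the noise process.
>    - Give the user of rank $t$ the label $\min\{t,N\}+Z_t$ in column $j$.
> 3. Return the labeled database.

The parameter $N$ is a guess for an upper bound on $n$. A wrong guess affects only accuracy, so $N$ can be obtained from a noisy count.

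**Theorem 3.4.** For $0<\varepsilon\le1$ and $0<\delta\le1/2$, $\mathsf{NoisyRanks}$ is $(\varepsilon,\delta)$-JDP and runs in time $O(nd\log(nN))$.

*Proof.* Each $G_k$ is an autoregressive process and can be sampled in time $O(n)$, which gives the running time.

For privacy, let $|D|=n$ and insert $z$ at rank $r$ in some column. The mean of the other users' labels moves by the indicator of $[r,N-1]\cap[n]$, and their covariance changes from $\Sigma$ to $\tilde\Sigma$. After whitening all $d$ columns, we must compare $P=N(\mu,I+A)$ with $Q=N(0,I)$. Lemmas 3.2 and 3.3 give
$$\|\mu\|^2+\|A\|_F^2\le Cd/m^2,\qquad \|A\|_{\rm op}\le2400/m.$$

Diagonalize $A$. A coordinate with mean $\nu$ and eigenvalue $b$ contributes
$$\tfrac12\big[\gamma\ln(1+b)-\ln(1+\gamma b)\big]+\frac{\gamma(\gamma-1)\nu^2}{2(1+\gamma b)}$$
to $\ln\int P^{1-\gamma}Q^\gamma$. The two divergences of order $\alpha$ correspond to $\gamma=1-\alpha$ and $\gamma=\alpha$.

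Suppose $2\le\alpha\le m/4800$, so that $|\gamma b|\le1/2$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$, the contribution is at most $\alpha(\alpha-1)(2b^2+\nu^2)$. Both divergences are therefore at most $C\alpha d/m^2$.

Take $\alpha=1+2\ln(1/\delta)/\varepsilon$. For large $C_0$ this lies in the allowed range and $C\alpha d/m^2\le\varepsilon/2$. Lemma 2.3 finishes the proof. ∎

### 3.3 Utility Guarantee

**Theorem 3.5.** If $n\le N$, each $\ell_{ij}-r_{ij}$ is a centered Gaussian with standard deviation $O(m^{3/2}+m\ln N)$. Consequently, for each $n\ge2$, some $(\varepsilon,\delta)$-JDP rank release has $\mathrm{err}_2=O(\varphi_n(m))$.

*Proof.* The variance is at most $m^3+m^2(K+1)^2$. For the second claim, use either $N=n$ or the constant label $0$. ∎

To use the labels downstream, clip them to $[0,N]$ and divide by $N$.

**Corollary 3.6.** Let a loss be $G$-Lipschitz in the data point with respect to $\ell_\infty$. Suppose a DP algorithm $\mathcal A$ has expected excess empirical risk at most $\beta$ on all databases of $n\le N$ points in $[0,1]^d$. Then $\mathcal A\circ\mathsf{NoisyRanks}$ is DP as in Lemma 2.2, and its expected excess risk on the exact normalized ranks is at most
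$$\beta+O\Big(G\,(m^{3/2}+m\ln N)\sqrt{\ln(2d)}\,/\,N\Big).$$

*Proof.* Clipping preserves JDP and does not increase error. The two empirical risks differ, uniformly over models, by at most $\frac G{nN}\sum_i\|\ell_i-r_i\|_\infty$. Apply the usual bound on the expected maximum of $d$ Gaussians. ∎

This covers sparse regression objectives that assume an $\ell_\infty$ bound, such as the one in [22]. It also covers regression on nonmonotone Lipschitz functions of the ranks.

## 4 Lower Bounds

The intuition for the exponent is as follows. If one deletion changes the law of a column's labels by only $1/m$, then $m$ consecutive labels look almost exchangeable. The true means of adjacent blocks of length $m$ differ by $m$. Noise of size $\Delta$ can account for a difference of only about $\Delta/\sqrt m$, which suggests $\Delta\gtrsim m^{3/2}$.

Section 4.1 proves this for one column, Section 4.2 builds the hard database, and Section 4.3 combines them.

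### 4.1 Deleting from a Single Column

Let $\ell\in\mathbb R^n$ be random, and let $\ell^{-p}\in\mathbb R^{n-1}$ be $\ell$ with entry $p$ deleted. Write $\Delta_q(\ell)=(\frac1n\sum_i\mathbb E|\ell_i-i|^q)^{1/q}$.

**Definition 4.1.** For a radius $R\le\infty$, let $I_p=\{i\in[n-1]:|i-p|\le R\}$. Let $h(p,p')$ be the Hellinger distance between the laws of $\ell^{-p}|_{I_p}$ and $\ell^{-p'}|_{I_p}$. The *leakage* $\eta_R(\ell)$ is given by $\eta_R(\ell)^2=n^{-2}\sum_{p,p'}h(p,p')^2$.

Leakage is nondecreasing in $R$. The first step is a concentration inequality.

**Lemma 4.2.** Let $X_1,\dots,X_{2b}\in[-1,1]$ be random. Let $\kappa(t,a)$ be the Hellinger distance between $(X_1,\dots,X_t)$ with entry $a$ deleted and $(X_1,\dots,X_{t-1})$. Set $\kappa_t^2=\mathbb E\,\kappa(t,1+\mathrm{Bin}(t-1,\frac12))^2$. For all $\lambda>0$,
$$\mathbb P\Big[\Big|\sum_{i>b}X_i-\sum_{i\le b}X_i\Big|\ge2\lambda\sqrt{2b}\Big]\le8e^{-\lambda^2/2}+4b\sum_{t=1}^{2b}\kappa_t^2.$$

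*Proof.* We reveal the entries from the outside in and compare the result with a martingale.

Let $s_1,s_2,\dots$ be uniform signs, independent of each other and of $X$. Starting from $(X_1,\dots,X_t)$, step $i$ removes the leftmost remaining entry if $s_i=-1$ and the rightmost otherwise. Call the removed entry $Y_i$. Let $P_t$ be the law of $(Y_1,s_1,\dots,Y_t,s_t)$, and let $P_t^-$ be the law of its first $t-1$ pairs.

Only one entry remains at step $t$, so under $P_t$ the sign $s_t$ is independent of everything before it, including $Y_t$. That entry has index $a=1+\#\{i<t:s_i=-1\}$. Given the signs, $Y_1,\dots,Y_{t-1}$ are what the procedure would produce if entry $a$ were deleted at the start. Hence $H(P_t^-,P_{t-1})\le\kappa_t$.

Define $Q_t$ recursively, starting from the empty sequence. Draw $t-1$ pairs from $Q_{t-1}$, draw $Y_t\in[-1,1]$ from its conditional law under $P_t$, and append a fresh sign. The same randomized map takes $P_t^-$ to $P_t$, so
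$$H(P_t,Q_t)\le H(P_t^-,Q_{t-1})\le\kappa_t+H(P_{t-1},Q_{t-1}).$$
Thus $H(P_{2b},Q_{2b})\le\sum_t\kappa_t$.

Under $Q_{2b}$, both $\sum_is_iY_i$ and $\sum_is_i$ are martingales with increments in $[-1,1]$. Let $E$ be the event that one of them has absolute value at least $\lambda\sqrt{2b}$. Azuma's inequality gives $Q_{2b}(E)\le4e^{-\lambda^2/2}$.

Under $P_{2b}$, we have $\sum_is_iY_i=\sum_{i>A}X_i-\sum_{i\le A}X_i$, where $A=b-\frac12\sum_is_i$. This is within $|\sum_is_i|$ of the difference in the statement, so the event in the statement implies $E$. By (1) and Cauchy–Schwarz, $P_{2b}(E)\le2Q_{2b}(E)+2(\sum_t\kappa_t)^2$ is at most the claimed bound. ∎

A single application does not rule out labels that are flat except for rare jumps. We therefore apply the lemma at every scale.

**Lemma 4.3.** Let $B$ be a power of two, with $B$ and $n$ large. If $\eta_{2B}(\ell)\le1/B$, then $\Delta_1(\ell)\ge c\min\{n,B^{3/2}\}$.

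*Proof.* Decreasing $B$ preserves the hypothesis, so we may assume $B^{3/2}\le n$. Let $n'=\lfloor n/2\rfloor$. By averaging, some $p'>n'$ has $\sum_ph(p,p')^2\le2n/B^2$.

Let $C_1=3100$, and choose a multiple $w$ of $B$ in $[B^{3/2}/(16C_1),\,B^{3/2}/(8C_1)]$. Then $B\le w\le n/16$. Put $X_i=\cos(\pi\ell_i/w)$. For each power of two $b\le B$ and each $u$ with $[u,u+2b-1]\subseteq[n']$, define the slope
$$g_b(u)=\frac1{b^2}\Big(\sum_{i=u+b}^{u+2b-1}X_i-\sum_{i=u}^{u+b-1}X_i\Big).$$
Sums over $u$ range over these values unless stated otherwise.

**1. Large slopes are rare.** Apply Lemma 4.2 to $X_u,\dots,X_{u+2b-1}$. With $p=u+a-1$, the two sequences defining $\kappa(t,a)$ are the same function of $\ell^{-p}$ and of $\ell^{-p'}$, restricted to $[u,u+t-2]\subseteq I_p$. So $\kappa(t,a)\le h(u+a-1,p')$. For each $t$, the sum of $\kappa_t^2$ over $u$ is therefore at most $2n/B^2$.

Take $\lambda=2(B/b)^{1/4}$, for which $e^{-\lambda^2/2}\le(b/B)^2$. With $\theta_b=6B^{1/4}b^{-7/4}$, we get
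$$\sum_u\mathbb P[|g_b(u)|\ge\theta_b]\le24\,n\,b^2/B^2.\tag{2}$$

**2. The average slope is small.** Let $e_b=\sum_u\mathbb E(|g_b(u)|-\theta_b)_+$. Since $|g_1|\le2$, we have $e_1=0$. The identity
$$g_{2b}(u)=\tfrac14\big(g_b(u)+2g_b(u+b)+g_b(u+2b)\big)$$
and convexity give $\sum_u\mathbb E(|g_{2b}(u)|-\theta_b)_+\le e_b$. Lowering the threshold from $\theta_b$ to $\theta_{2b}$ adds at most $\theta_b$ to a term, and only when $|g_{2b}(u)|\ge\theta_{2b}$. By (2),
$$e_{2b}\le e_b+576\,n\,B^{-7/4}b^{1/4}.$$
Summing the geometric series gives
$$\sum_u\mathbb E|g_B(u)|\le e_B+n\theta_B\le C_1nB^{-3/2}.\tag{3}$$

**3. Accurate labels need a larger slope.** Let $\bar X_u$ be the mean of $X_u,\dots,X_{u+B-1}$, and let $U=[n'-w-B+1]$. Since $\bar X_{u+B}-\bar X_u=Bg_B(u)$, telescoping and (3) give
$$\sum_{u\in U}\mathbb E|\bar X_{u+w}-\bar X_u|\le C_1nwB^{-3/2}\le n/8.$$

Now let $x_u=\cos(\pi u/w)$. We have $|x_{u+w}-x_u|=2|x_u|\ge2x_u^2$, and $2x_u^2$ sums to $w$ over any $w$ consecutive indices. Hence $\sum_{u\in U}|x_{u+w}-x_u|\ge|U|-w\ge n/4$.

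Because $\cos(\pi\,\cdot/w)$ is $(\pi/w)$-Lipschitz, $\mathbb E|\bar X_u-x_u|$ sums to at most $\pi n(B+\Delta_1)/w$ over $U$, and likewise over $U+w$. Therefore $n/4\le n/8+2\pi n(B+\Delta_1)/w$. This gives $B+\Delta_1\ge w/(16\pi)$, and so $\Delta_1\ge cB^{3/2}$ for large $B$. ∎

The logarithmic term comes from a linear test with the classical discrete Hilbert kernel.

**Lemma 4.4.** If $B\ge2$, $n$ is large, and $\eta_\infty(\ell)\le1/B$, then $\Delta_2(\ell)\ge c\min\{\sqrt n,\ B\ln n\}$.

*Proof.* Assume $\Delta=\Delta_2(\ell)\le\sqrt n$. Let $J=\lfloor(n-1)/2\rfloor$ and $\Lambda=\sum_{t\le J}1/t$. For $y\in\mathbb R^{n-1}$, with indices modulo $n-1$, define
$$T(y,p)=\sum_{t=1}^J\frac{y_{p+t-1}-y_{p-t}}t.$$
Let $Z_i=\ell_i-i$ and $y^{(p)}_i=\ell^{-p}_i-i$. For independent uniform $p,p'\in[n]$, let $P$ be the law of $(p,y^{(p)})$ and $Q$ the law of $(p,y^{(p')})$. Then $H(P,Q)\le1/B$.

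Under $P$, with indices of $Z$ modulo $n$,
$$T=\sum_{t=1}^J\frac{Z_{p+t}-Z_{p-t}}t+\sum_{t=1}^J\frac{\mathbb 1_{p+t\le n}-\mathbb 1_{p\le t}}t.$$
The first sum is a circulant operator applied to $Z$. It averages to zero over $p$, and its norm is at most $4$ by the classical bound $|\sum_{t\le J}\sin(t\theta)/t|\le2$. The second sum is bounded by $\Lambda$ in absolute value and has mean $\Lambda-2J/n$. So $\mathbb E_PT\ge\Lambda-1$ and $\|T\|_{L^2(P)}\le4\Delta+\Lambda$.

Under $Q$, $y$ is independent of $p$, and $\mathbb E\|y\|^2\le n(\Delta+1)^2$. The map $y\mapsto(T(y,p))_{p\in[n-1]}$ is circulant, and its output sums to zero. Its norm is at most $6$, because its kernel is within $2$ in $\ell_1$ of a kernel of the previous form. Also $T(y,n)=T(y,1)$. Hence $|\mathbb E_QT|\le6(\Delta+1)/\sqrt n\le12$ and $\|T\|_{L^2(Q)}\le9(\Delta+1)$.

Now (1) gives $\Lambda-13\le(13\Delta+\Lambda+9)/B$, which implies $\Delta\ge cB\ln n$. ∎

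### 4.2 The Hard Database

The next result supplies values that do not reveal where a deletion occurred. For a set $S$, let $S_{-p}$ omit its $p$th smallest element.

**Lemma 4.5** ([12, Lemma 2.5]). For all $n\ge 2$ and $\gamma>0$, there is a finitely supported distribution over $n$-element sets $S\subset\mathbb N$ such that $S_{-p}$ and $S_{-p'}$ are within total variation distance $\gamma$ for all $p,p'\in[n]$.

Build $D$ on users $1,\dots,n$ by drawing an independent set $S^j$ for each column and assigning its values by an independent uniform permutation. Let $\ell^j\in\mathbb R^n$ list the labels that $\mathcal M(D)$ gives in column $j$, in order of true rank. Write $\eta_j=\eta_R(\ell^j)$.

Choose a uniform user $z$. Its ranks $p_1,\dots,p_d$ are independent and uniform, and each $p_j$ is independent of $\ell^j$. Draw independent uniform decoys $p_j'\in[n]$ and signs $s_j$. Set $(a_j,a_j')=(p_j,p'_j)$ if $s_j=1$, and $(a_j,a_j')=(p_j',p_j)$ otherwise. Then $a,a',s$ are independent and uniform, and $s_j$ says which of the two positions holds $z$.

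The *view* consists of $z,a,a',D_{-z}$ and the labels of the users other than $z$. We use three laws for $s$ and the view.

- Under $P$, the labels come from $\mathcal M(D)$.
- Under $Q$, they come from $\mathcal M(D_{-z})$.
- $Q_0$ is defined like $Q$, but column $j$ of $D_{-z}$ uses the values $S^j_{-n}$ in place of $S^j_{-p_j}$.

Under $Q_0$, $s$ is independent of the view. By Lemma 4.5, $Q$ and $Q_0$ are within total variation distance $d\gamma$. We write $\delta_0=\delta+e^\varepsilon d\gamma$, and we may take $\gamma$ as small as we like.

Let $O_j$ consist of $a_j$, $a_j'$, and the column-$j$ labels of the users at positions $I_{a_j}$ of $D_{-z}$. Under $P$, its conditional laws $P_+$ and $P_-$ given $s_j=\pm1$ satisfy $H(P_+,P_-)=\eta_j$. Define the test $T_j=\mathbb E_P[s_j\mid O_j]$, a fixed $[-1,1]$-valued function of $O_j$. Then
$$\mathbb E_P[s_jT_j]=\mathbb E_P[T_j^2]=\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\ \ge\ \frac{\eta_j^2}2.\tag{4}$$

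### 4.3 Results

**Theorem 4.6.** Let $0<\varepsilon\le1$ and $\delta\le\varepsilon^2/d$, with $n$ and $\sqrt d/\varepsilon$ large. Every $(\varepsilon,\delta)$-JDP rank release satisfies
$$\mathrm{err}_1\ge c\min\Big\{n,\ \frac{d^{3/4}}{\varepsilon^{3/2}}\Big\},\qquad \mathrm{err}_2\ge c\min\Big\{n,\ \frac{d^{3/4}}{\varepsilon^{3/2}}+\frac{\sqrt d\,\ln n}\varepsilon\Big\}.$$

*Proof.* Take $R=\infty$, and choose $\gamma$ so that $d\delta_0\le2\varepsilon^2$. JDP gives $P\approx_{\varepsilon,\delta_0}Q_0$.

Let $F=\sum_js_jT_j$ and $V=\sum_jT_j^2$, and let $x=\mathbb E_PF=\mathbb E_PV$. Under $Q_0$, $F$ is symmetric and $\mathbb EF^2=\mathbb EV$. Applying indistinguishability to $F_+/d$, $F_-/d$, and $V/d$ gives
$$x\le\sinh(\varepsilon)\,\mathbb E_{Q_0}|F|+2d\delta_0\le1.2\,\varepsilon\sqrt{3x+2\varepsilon^2}+4\varepsilon^2.$$
Hence $x\le12\varepsilon^2$, and (4) gives $\sum_j\eta_j^2\le24\varepsilon^2$.

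At least half of the columns therefore have $\eta_j\le1/B$, where $B$ is the largest power of two at most $\sqrt d/(7\varepsilon)$. Lemma 4.3 on these columns proves the first bound. It also proves the second when $\ln n\le\sqrt B$. Otherwise $B^{3/2}\le B\ln n\le\ln^3n\le C\sqrt n$, and Lemma 4.4 proves the second bound. ∎

JDP protects against an observer who sees all other labels, and a private algorithm sees much less. However, Lemma 4.3 uses only short windows, so its test can itself be run privately.

**Theorem 4.7.** Let $d/(1+\varepsilon)$ be large, $\delta\le1/d$, and $n\ge d^3$. Suppose $\mathcal A\circ\mathcal M$ is $(\varepsilon,\delta)$-DP for every $1$-DP algorithm $\mathcal A$. Then
$$\mathrm{err}_1(\mathcal M,n)\ge c\Big(\frac d{1+\varepsilon}\Big)^{3/4}.$$

*Proof.* Let $B$ be the largest power of two at most $\frac19\sqrt{d/(1+\varepsilon)}$. Take $R=2B$, and choose $\gamma$ so that $d\delta_0\le2$.

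Let $U_j$ be the set of at most $5B$ users whose labels appear in $O_j$. Let $\chi_j$ indicate that $U_j$ is disjoint from all the other sets. The column orders are independent and uniform, so $\mathbb P[\chi_j=0]\le25B^2d/(n-1)\le1/d$. Define
$$\Phi=\sum_j\chi_j\Big(\frac{s_jT_j}2-\frac{T_j^2}8\Big).$$
Each term is at most $3/8$, so (4) gives $\mathbb E_P\Phi\ge\frac3{16}\sum_j\eta_j^2-1$. Under $Q_0$, the bound $\cosh t\le e^{t^2/2}$ gives $\mathbb Ee^\Phi\le1$.

Fix $(D,z,a,a',s)$ and regard $\Phi$ as a function of a labeled database, setting $T_j=0$ if a user of $U_j$ is missing. Each user affects at most one term, so $\Phi$ has sensitivity at most $1$. Releasing $Y=\Phi+\mathrm{Lap}(1)$ is therefore $1$-DP. Apply the hypothesis to this algorithm on $D$ and $D_{-z}$, and average over the fixed choices. Since $\mathbb E_{Q_0}e^{Y/2}\le4/3$, we obtain
$$P[Y\ge t]\le e^\varepsilon Q_0[Y\ge t]+\delta_0\le\tfrac43e^{\varepsilon-t/2}+\delta_0.$$

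Since $\Phi\le d$, we have $\mathbb E(Y-d)_+\le1/2$. Integrating the tail bound, capped at $1$, over $[0,d]$ gives
$$\mathbb E_P\Phi=\mathbb E_PY\le2\varepsilon+\tfrac83+2+\tfrac12.$$
Thus $\sum_j\eta_j^2\le40(1+\varepsilon)$. At least half of the columns have $\eta_j\le1/B$, and Lemma 4.3 applies to each. ∎

### 4.4 Discussion

**Tightness.** Theorems 3.5 and 4.6 determine the optimal JDP error up to powers of $\ln(1/\delta)$. Theorem 4.7 shows that the weaker preprocessing problem also has optimal error $\tilde\Theta(d^{3/4})$, at total budget $\varepsilon=2$ with $n\ge d^3$ and $1/\delta\ge d$ both polynomial in $d$.

**Comparison with Kendall correlation.** A feature whose Kendall correlation with the label is within a constant of the largest can be privately selected from $O(\log(d)/\varepsilon)$ users, using the sensitivity bound of [6]. Jointly private ranks with error a small fraction of $n$ require $\Omega(d^{3/4}/\varepsilon^{3/2})$ users. In very high dimension, it is therefore natural to select $k$ features directly and then release noisy ranks for those columns alone. This replaces $d$ by $k$ in our bounds.

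## 5 Conclusion

Our results have several limitations. We have not optimized the constants or the dependence on $\delta$, and we report no experiments. The lower bounds hold for comparison-based mechanisms on any domain with $n$ values. For arbitrary mechanisms they need a very large domain, since noisy CDFs do better on a small known one. Theorem 4.7 assumes $n\ge d^3$ and lets the downstream algorithm see identifiers, and we do not know how far these conditions can be relaxed. Finally, a model trained on ranks can select features or describe dependence, but predicting at a new point also requires an estimate of that point's ranks.

Within these limits, one randomized transformation lets every private algorithm for bounded data run on the ranks of unbounded data. Its error is optimal among jointly private transformations up to the dependence on $\delta$.

## A Pure Privacy

Kendall correlation can be released with pure DP for every $\varepsilon>0$. Ranks cannot. A user who falls between two buckets of sorted data could belong to either, and this costs a factor of two. Imola et al. [16] discuss that factor as an obstacle in analyses of slicing, and they circumvent it for quantiles. For JDP it is unavoidable.

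Let $\mathsf h(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$.

**Theorem A.1.**

1. Suppose $\mathcal M$ is $(\varepsilon,0)$-JDP and $\mathrm{err}_1(\mathcal M,n)\le\alpha n$, where $\alpha>0$. If $\beta=3\sqrt\alpha+3/\sqrt n<1/2$, then $\varepsilon\ge d(\ln2-\mathsf h(\beta))$.
2. For all $\xi\in(0,1]$ and $N\ge2$, some $(d(\ln2+3\xi),0)$-JDP rank release has $\mathrm{err}_2(\mathcal M,N)=O(\sqrt N\ln(N/\xi)/\xi)$.

*Proof.* **1.** We insert users by a random binary search, so that a user's side of the median is decided only by later users.

Draw independent uniform signs $s_{ij}$, and give user $i$ the values $x_{ij}=-\sum_{t<i}s_{tj}2^{-t}$. Let $D_i$ contain the first $i$ users. In column $j$, every later user lies below user $i$ if $s_{ij}=1$, and above user $i$ otherwise. So in $D_n$, the $A_j$ users with sign $-1$ occupy ranks $1,\dots,A_j$.

Guess $\hat s_{ij}=1$ if $\ell_{ij}>n/2$, and $\hat s_{ij}=-1$ otherwise. A wrong guess on $D_n$ requires one of the following:

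- $r_{ij}$ lies between $A_j$ and $n/2$;
- $|r_{ij}-n/2|\le\sqrt\alpha\,n$;
- $|\ell_{ij}-r_{ij}|\ge\sqrt\alpha\,n$.

Since $\mathbb E|A_j-n/2|\le\sqrt n/2$, counting and Markov's inequality bound the expected fraction of wrong guesses by $\beta$.

Set $\lambda=1-2\beta$. Using the guesses from $\mathcal M(D_i)$, define
$$\Psi_i=\mathbb E\prod_{t\le i}\prod_{j\le d}(1+\lambda s_{tj}\hat s_{tj}).$$
The database $D_i$ does not depend on user $i$'s signs, so averaging over them removes the factors with $t=i$. Given the earlier signs, what remains is a nonnegative function of $\mathcal M(D_i)_{-i}$. JDP gives $\Psi_i\le e^\varepsilon\Psi_{i-1}$, and hence $\Psi_n\le e^{\varepsilon n}$. Jensen's inequality gives
$$\ln\Psi_n\ge nd\big[(1-\beta)\ln(1+\lambda)+\beta\ln(1-\lambda)\big]=nd\,(\ln2-\mathsf h(\beta)).$$

**2.** Treat the columns independently. Let $K=\lceil\sqrt N\rceil$, and fix target sizes $w_1,\dots,w_K\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ summing to $N$. On $n$ users, draw nonnegative integer bucket sizes $k=(k_1,\dots,k_K)$ summing to $n$, with probability proportional to
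$$\omega(k)=\prod_be^{-\xi|k_b-w_b|}\,(\xi/K)^{\mathbb 1_{k_b\ge1}}.$$
Fill the buckets in sorted order, and give bucket $b$ the label $w_1+\dots+w_b$.

Insert $z$ into a nonempty database (the empty case is trivial). The other users have bucket sizes $k$ with unnormalized probability $\sum_b\omega(k+e_b)$, where $e_b$ is the $b$th unit vector. The sum runs from the bucket of $z$'s predecessor to that of its successor, using $1$ or $K$ if one is absent.

One or two of these buckets are nonempty in $k$, and each has $\omega(k+e_b)/\omega(k)\in[e^{-\xi},e^\xi]$. Each empty bucket has ratio at most $e^\xi\xi/K$. The likelihood ratio between the two output laws therefore varies over $k$ by a factor of at most $(2+\xi)e^{2\xi}\le2e^{3\xi}$. It takes values both at most and at least $1$, so its logarithm is at most $\ln2+3\xi$ in absolute value. Composing over the columns proves privacy.

For $n=N$, every label is within $\max_bw_b+\|k-w\|_1$ of its rank. There are at most $(N+1)^K$ size vectors, and each has probability at most $\omega(k)/\omega(w)\le(K/\xi)^Ke^{-\xi\|k-w\|_1}$. Thus
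$$\mathbb P[\|k-w\|_1\ge t]\le\big((N+1)K/\xi\big)^Ke^{-\xi t},$$
which gives the error bound. ∎
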